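# Mallows Inference as Volume Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Users rarely rank all alternatives. To work with a Mallows model, one therefore needs the probability that it assigns to a ranking of a subset of the alternatives, possibly with ties. No efficient method with a worst-case guarantee has been known for this task. For this reason, it was open how to run entropy-based preference elicitation on mixtures of Mallows models. We determine the complexity of the problem. Exact computation is #P-hard for every fixed rational dispersion $\phi\in(0,1)$, even without ties. However, up to an explicit factor, the probability is the volume of a convex polytope, even if the observed ranking contradicts the reference ranking. This gives a fully polynomial randomized approximation scheme and a polynomial-time posterior sampler, for every such observation and every dispersion. As a consequence, a ranking of $m$ alternatives drawn from an explicitly given Mallows mixture $\mathcal D$ can be elicited in polynomial time with $H(\mathcal D)+2m$ expected queries.

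## 1 Introduction

Much of the literature on ranked data builds on the model of Mallows (1957), in which the probability of a ranking decays exponentially with its Kendall-tau distance from a reference ranking. The probability of a complete ranking has a simple formula. But the restriction of a Mallows model to a subset of the alternatives is in general not a Mallows model, and the probability of an incomplete ranking is a sum over exponentially many completions. This leads to our question:

> *Given a user's ranking of some of the alternatives, can we efficiently find its probability under a Mallows model, and sample the rest of the user's ranking?*

We begin with two settings that depend on the answer.

**Informed elicitation** Peters and Procaccia (2021) propose eliciting a ranking by insertion sort, biasing each binary search according to a prior $\mathcal D$. By a theorem of Moran and Yehudayoff (2016), this takes at most $H(\mathcal D)+2(m-1)$ comparisons in expectation, where the entropy $H(\mathcal D)$ is a lower bound for every method. Each step requires the probabilities of *partial linear orders*, that is, strict rankings of subsets. For mixtures of Mallows models, Peters and Procaccia leave open how to obtain these probabilities efficiently. They use an importance sampler instead, and observe that it can need exponentially many samples.

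**Learning from ratings** A user who rates a few items reveals a ranking with ties of those items, which we call a *partial weak order*. The probability of that order is the likelihood of the user's data. It is needed to compare models and to assign users to mixture components, and the corresponding conditional distribution is needed to make recommendations.

**Our Approach and Results** Our main result (Theorem 7) is a geometric identity. For every partial weak order $\succ$ and every $\phi\in(0,1)$, we construct a convex polytope $P_\succ\subseteq\mathbb R^m$ such that

$$\sum_{\sigma\text{ extends }\succ}\phi^{\mathrm{KT}(\sigma)}=\phi^{d}\cdot m!\cdot\operatorname{vol}(P_\succ),$$

where $d$ counts the pairs that $\succ$ orders against the reference ranking. The identity holds even though the conditional distribution may have modes separated by exponentially deep valleys.

Algorithms for convex volume then approximate the probability of $\succ$ within a factor $1\pm\varepsilon$, and allow us to sample from the conditioned model (Theorem 10). The running time is polynomial in $m$, $1/\varepsilon$, and the encoding length of $\phi$. We make no assumption about how $\succ$ was generated. This resolves the implementation problem of Peters and Procaccia (Theorem 12).

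We also show that approximation is the best one can hope for. Exact computation is #P-hard for partial linear orders, at every fixed rational $\phi\in(0,1)$ (Theorem 15).

**Related Work** Lu and Boutilier (2014) prove that Mallows probabilities of *arbitrary* partial orders are #P-hard, and introduce the approximate sampler AMP. Exact methods exist for rankings with ties that include every alternative (Lebanon and Mao 2008; Huang, Kapoor, and Guestrin 2012), for the choice of one alternative from a menu (Désir et al. 2016), and for partial orders of bounded cover width (Kenig et al. 2018). None of these covers partial linear orders. Existing approaches to that case use Markov chains (Vitelli et al. 2018) or importance sampling (Ping, Stoyanovich, and Kimelfeld 2020), without polynomial worst-case bounds. Fotakis, Kalavasis, and Stavropoulos (2021) study a different model, which defines a new Mallows distribution on each subset.

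For the uniform distribution, the probability of a partial order is the volume of its order polytope (Stanley 1986). It is #P-hard to compute (Brightwell and Winkler 1991), but can be approximated (Dyer, Frieze, and Kannan 1991). That theory is the model for our approach.

Our construction uses a deformed cube of the kind introduced by Klee and Minty (1972), mixed subdivisions obtained by lifting (Huber and Sturmfels 1995), and Cayley polytopes (see Huber, Rambau, and Santos 2000). Barvinok (2008) uses integration to cancel factorials in a similar way when counting contingency tables. The main new steps are Lemmas 3 and 5, which show that the resulting pieces have the Mallows weights and fit together into a convex body.

## 2 The Mallows Cube

Let $A=\{1,\dots,m\}$, with reference ranking $1\succ2\succ\dots\succ m$. For a ranking $\sigma$ of a subset of $A$, let $\mathrm{KT}(\sigma)$ count its *inversions*, the pairs $x<y$ for which $y$ is ranked above $x$. The Mallows model with dispersion $\phi$ is

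$$\mathcal D_\phi(\sigma)=\frac{\phi^{\mathrm{KT}(\sigma)}}{Z_m},\qquad Z_j=\prod_{i=1}^j(1+\phi+\dots+\phi^{i-1}).$$

Here $Z_j$ is the sum of $\phi^{\mathrm{KT}}$ over the rankings of any $j$ alternatives.

A *partial weak order* $\succ$ is a sequence $B_1\succ\dots\succ B_g$ of disjoint nonempty subsets of $A$, called *classes*. It is a *partial linear order* if every class is a singleton. A ranking *extends* $\succ$ if it places all of $B_b$ above all of $B_{b'}$ whenever $b<b'$. We write

$$Z(\succ)=\sum_{\sigma\text{ extends }\succ}\phi^{\mathrm{KT}(\sigma)},$$

where the sum is over rankings of $A$. Thus $\Pr_{\mathcal D_\phi}(\succ)=Z(\succ)/Z_m$. For $\phi=1$ this probability is $\prod_b|B_b|!/(\sum_b|B_b|)!$, so we assume $0<\phi<1$ unless stated otherwise. Logarithms are base 2.

We first represent the unconditioned model. For $F\subseteq A$, define

$$K_F=\Big\{u\in\mathbb R^F_{\geqslant0}:\ u_x+(1-\phi)\sum_{y>x}u_y\leqslant1\ \text{ for all }x\in F\Big\}.\tag{1}$$

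For $U\subseteq F$, define $v_U\in\mathbb R^F$ by

$$v_U(x)=\begin{cases}\phi^{|\{y\in U:\,y>x\}|}&\text{if }x\in U,\\0&\text{otherwise.}\end{cases}$$

We have $(1-\phi)\sum_{y>x}v_U(y)=1-\phi^{|\{y\in U:\,y>x\}|}$. Hence $v_U\in K_F$, and the inequality for $x$ in (1) is tight at $v_U$ exactly when $x\in U$.

The *top sets* of a ranking are its initial segments, including the empty one. For a ranking $\sigma$ of $F$, let $\Delta_\sigma$ be the convex hull of the points $v_U$, where $U$ ranges over the top sets of $\sigma$.

**Lemma 1.** *Every point of $K_F$ is, in exactly one way, a convex combination with positive coefficients of points $v_U$ whose index sets form a chain under inclusion. Thus the simplices $\Delta_\sigma$ triangulate $K_F$. With $n=|F|$, we have $\operatorname{vol}(\Delta_\sigma)=\phi^{\mathrm{KT}(\sigma)}/n!$ and $\operatorname{vol}(K_F)=Z_n/n!$.*

*Proof.* We use induction on the size of the support $E$ of $u\in K_F$. If $E=\emptyset$, then $u=v_\emptyset$. Otherwise, let $t=\min_{x\in E}u_x/v_E(x)$. In any chain representation of $u$, the largest set must be $E$. Its coefficient must be $t$, because the other terms are nonnegative and all vanish at some common element of $E$.

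The vector $u'=u-tv_E$ is nonnegative and has smaller support. For $x\in E$, tightness at $v_E$ gives

$$u'_x+(1-\phi)\sum_{y>x}u'_y\leqslant1-t.$$

In particular $t\leqslant1$. The same bound holds for $x\notin E$, where the left side is either zero or at most the left side for the next larger element of $E$. If $t=1$, then $u'=0$. Otherwise $u'/(1-t)\in K_F$, and induction gives existence and uniqueness.

List the coordinates in the order $\sigma$. The nonzero vertices of $\Delta_\sigma$ then form a triangular matrix whose diagonal entries multiply to $\phi^{\mathrm{KT}(\sigma)}$. This gives the volumes. □

Linear functions on $K_F$ can be maximized in one pass.

**Lemma 2.** *Let $a\in\mathbb R^F$ and $h\geqslant0$. Start with $V=h$ and, for $x\in F$ in increasing order, set*

$$V\leftarrow\max\{V,\ a_x+\phi V\}.$$

*The final value is $\max_U\big(\langle a,v_U\rangle+h\phi^{|U|}\big)$. Let $V_{<x}$ be the value just before $x$ is processed. A set $U$ is optimal if and only if it contains every $x$ with $a_x>(1-\phi)V_{<x}$ and no $x$ with $a_x<(1-\phi)V_{<x}$.*

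*Proof.* The value of $U$ is obtained from $h$ by applying $V\mapsto a_x+\phi V$ for $x\in U$, and the identity for $x\notin U$, in increasing order of $x$. Both maps are strictly increasing. So $U$ is optimal exactly when it takes a largest option at every step. □

Since $V\geqslant0$ throughout, an entry $a_x\leqslant0$ never changes $V$.

## 3 Partial Linear Orders

Let $\tau$ be a ranking of a set $R\subseteq A$ of size $r$. Let $F=A\setminus R$ be the set of unranked alternatives, and let $n=m-r$. For $W\subseteq R$ and $x\in F$, put

$$w_W(x)=\phi^{|\{c\in W:\,c>x\}|+|\{c\in R\setminus W:\,c<x\}|}.$$

This is the weight of the inversions between $x$ and $R$ when $x$ is placed below $W$ and above $R\setminus W$. For $c\in R\setminus W$,

$$\frac{w_{W\cup\{c\}}(x)}{w_W(x)}=\begin{cases}\phi&\text{if }x<c,\\\phi^{-1}&\text{if }x>c.\end{cases}\tag{2}$$

Let $W_0\subset\dots\subset W_r$ be the top sets of $\tau$, and write $w_s=w_{W_s}$. *Slot* $s$ is the gap directly below the first $s$ alternatives of $\tau$. An extension of $\tau$ consists of an assignment $f:F\to\{0,\dots,r\}$ to slots, together with a ranking within each slot. Write $n_s=|f^{-1}(s)|$ and

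$$\omega(f)=\phi^{|\{(x,y):\ x<y,\ f(y)<f(x)\}|}\prod_{x\in F}w_{f(x)}(x).$$

Summing over the rankings within slots gives

$$Z(\tau)=\phi^{\mathrm{KT}(\tau)}\sum_f\omega(f)\prod_{s=0}^rZ_{n_s}.\tag{3}$$

**Example.** *Let $m=2j+1$, and let $\tau$ rank all alternatives except $j+1$ in reverse reference order. Slot $s$ has weight $\phi^{j+\min(s,2j-s)}$. The missing alternative is likely to be near the top or near the bottom. For fixed $\phi$, a Markov chain that swaps adjacent alternatives needs exponential time to pass between these regions.*

To overcome such valleys, we give each slot its own convex body and place these bodies over the vertices of a simplex. Write $w\circ u$ for the coordinatewise product, and $w\circ K=\{w\circ u:u\in K\}$. The next lemma shows that the terms of (3) appear in the volume of a Minkowski sum. By (2), its hypothesis holds for every $\tau$.

**Lemma 3.** *Let $w_0,\dots,w_r\in\mathbb R^F_{>0}$, and suppose that $w_s(y)/w_s(x)$ is nonincreasing in $s$ whenever $y<x$. Then for all $t_0,\dots,t_r>0$,*

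$$\operatorname{vol}\Big(\sum_{s=0}^rt_s\,(w_s\circ K_F)\Big)=\sum_f\omega(f)\prod_{s=0}^r\frac{Z_{n_s}}{n_s!}\,t_s^{n_s}.$$

*Proof.* Let $M$ denote the Minkowski sum. Given $f$, let $E_s=\{x:f(x)<s\}$, and define

$$C_s=\operatorname{conv}\{v_U:E_s\subseteq U\subseteq E_{s+1}\},\qquad M_f=\sum_st_s\,(w_s\circ C_s).$$

We compute the volumes of the cells $M_f\subseteq M$, and then show that they tile $M$.

*Volumes.* Let $G_s=f^{-1}(s)$. On $C_s$, the coordinates outside $E_{s+1}$ vanish. For $x\in E_s$, the inequality in (1) is tight on $C_s$. Solving these equations in decreasing order of $x$ expresses the coordinates in $E_s$ as affine functions of those in $G_s$. The projection of $C_s$ to $\mathbb R^{G_s}$ is $K_{G_s}$, with coordinate $x$ scaled by $\phi^{|\{y\in E_s:\,y>x\}|}$.

Parametrize the $s$th summand of $M_f$ by its coordinates in $G_s$. Addition of the summands is then an affine map whose matrix is block triangular, with identity blocks on the diagonal. By Lemma 1,

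$$\operatorname{vol}(M_f)=\prod_s\Big(\frac{Z_{n_s}}{n_s!}\prod_{x\in G_s}t_s\,w_s(x)\,\phi^{|\{y\in E_s:\,y>x\}|}\Big).$$

This is the term for $f$ in the claimed formula.

*Lifting.* Choose $h_0,\dots,h_r>0$ decreasing so quickly that $h_s/w_s(x)$ is strictly decreasing in $s$ for every $x$. Define

$$\widehat M=\sum_st_s\operatorname{conv}\{(w_s\circ v_U,\ h_s\phi^{|U|}):U\subseteq F\}\subseteq\mathbb R^F\times\mathbb R.$$

For $\ell\in\mathbb R^F$, let $M(\ell)$ be the projection to $\mathbb R^F$ of the face of $\widehat M$ that maximizes $\langle\ell,u\rangle+z$. The function $\eta(u)=\max\{z:(u,z)\in\widehat M\}$ is concave and piecewise linear on $M$. It therefore has a supergradient at every point, so the sets $M(\ell)$ cover $M$. On the interior of $M(\ell)$, the gradient of $\eta$ is $-\ell$. Hence different vectors $\ell$ give sets with disjoint interiors.

The maximizing face of a Minkowski sum is the sum of the maximizing faces. To find the face in summand $s$, apply Lemma 2 with $a=\ell\circ w_s$ and $h=h_s$. Its optimal sets must contain $x$ if $\ell_x>\theta_s(x)$, must omit $x$ if $\ell_x<\theta_s(x)$, and are otherwise unrestricted, where

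$$\theta_s(x)=(1-\phi)\max_{U\subseteq\{y<x:\ \ell_y>0\}}\Big(\sum_{y\in U}\ell_y\,v_U(y)\frac{w_s(y)}{w_s(x)}+\phi^{|U|}\frac{h_s}{w_s(x)}\Big).$$

Every expression inside the maximum is strictly decreasing in $s$. Thus

$$\theta_0(x)>\theta_1(x)>\dots>\theta_r(x).\tag{4}$$

Moreover, these thresholds depend only on the entries $\ell_y$ with $y<x$.

*Covering.* Given $\ell$, let $f(x)$ be the least $s$ with $\ell_x\geqslant\theta_s(x)$, or $r$ if there is none. By (4), optimal sets omit $x$ in all summands $s<f(x)$ and contain $x$ in all summands $s>f(x)$. Hence $M(\ell)\subseteq M_f$, and the cells cover $M$.

*Disjointness.* Given $f$, define $\ell_x=\theta_{f(x)}(x)$ in increasing order of $x$. By (4), the optimal sets in summand $s$ are exactly those with $E_s\subseteq U\subseteq E_{s+1}$. Hence $M_f=M(\ell)$. Again by (4), this $\ell$ determines $f$. So different cells have disjoint interiors. □

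Integration over a simplex now removes the factors $1/n_s!$. Write $L_W=w_W\circ K_F$.

**Theorem 4.** *Let $p_0=0$, let $p_1,\dots,p_r\in\mathbb R^R$ be linearly independent, and let*

$$P_\tau=\operatorname{conv}\bigcup_{s=0}^r\big(\{p_s\}\times L_{W_s}\big)\subseteq\mathbb R^R\times\mathbb R^F.$$

*Then $m!\operatorname{vol}(P_\tau)=|\det(p_1,\dots,p_r)|\cdot\phi^{-\mathrm{KT}(\tau)}Z(\tau)$.*

*Proof.* For a probability vector $t$, the fiber of $P_\tau$ over $\sum_st_sp_s$ is $\sum_st_sL_{W_s}$. Lemma 3 gives its volume. Integrate using Dirichlet's formula

$$\int\prod_{s=0}^rt_s^{n_s}\,dt_1\cdots dt_r=\frac{\prod_sn_s!}{(n+r)!},$$

and compare with (3). □

## 4 Partial Weak Orders

Now let $\succ$ have classes $B_1,\dots,B_g$. Put $R_b=B_1\cup\dots\cup B_b$, $R=R_g$, and $F=A\setminus R$. Then $Z(\succ)$ is the sum of $Z(\tau)$ over the rankings $\tau$ of $R$ that break the ties in $\succ$. There may be exponentially many of these. We will arrange their polytopes $P_\tau$ so that the union is convex.

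This requires an inequality for the bodies $L_W$. We abbreviate $W\cup\{c\}$ by $Wc$.

**Lemma 5.** *Fix $\ell\in\mathbb R^F$, and let $\mu(W)=\max_{u\in L_W}\langle\ell,u\rangle$. For $c<c'$ in $R\setminus W$,*

$$\mu(Wcc')+\phi\,\mu(W)\geqslant\phi\,\mu(Wc)+\mu(Wc').$$

*Proof.* By Lemma 2, we may replace negative entries of $\ell$ by zero. Let $a=\ell\circ w_W\geqslant0$. Split $F$ into three groups: $x<c$, $c<x<c'$, and $x>c'$. Let $V(\alpha,\beta,\gamma)$ be the maximum over $K_F$ of the linear function obtained by scaling these groups of entries of $a$ by $\alpha,\beta,\gamma$. By (2),

$$\begin{aligned}\mu(Wcc')&=V(\phi^2,1,\phi^{-2}),&\phi\,\mu(Wc)&=V(\phi^2,1,1),\\\mu(Wc')&=\phi\,V(1,1,\phi^{-2}),&\mu(W)&=V(1,1,1).\end{aligned}$$

Run the procedure of Lemma 2 from $0$ on the first two groups. Let $h_1$ be the result under the scaling $(\phi^2,1)$, and let $h_2$ be the result under $(1,1)$. Then $0\leqslant h_1\leqslant h_2$.

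With $U$ ranging over subsets of the third group, define

$$\psi(h)=\max_U\big(\langle a,v_U\rangle+h\phi^{|U|}\big),\qquad D(h)=\phi^{-2}\psi(\phi^2h)-\psi(h).$$

Continuing the procedure from $h$ through the third group, scaled by $\gamma$, produces $\gamma\psi(h/\gamma)$. So the claim is that $D(h_1)\geqslant\phi D(h_2)$.

We have $D\geqslant0$, since increasing the nonnegative entries of $a$ cannot decrease the maximum. The function $\psi$ is convex and piecewise linear. Therefore $D'(h)=\psi'(\phi^2h)-\psi'(h)\leqslant0$ for all but finitely many $h\geqslant0$. It follows that $D(h_1)\geqslant D(h_2)\geqslant\phi D(h_2)$. □

The next lemma passes from this local inequality to a global statement. The argument parallels the relation between submodularity and convex extensions (Lovász 1983).

**Lemma 6.** *Fix a class $B_b$, and let $\lambda$ be a probability distribution on subsets $S\subseteq B_b$. There is a probability distribution $t$ supported on a chain of such subsets with*

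$$\sum_S\lambda_Sv_S=\sum_St_Sv_S\qquad\text{and}\qquad\sum_S\lambda_SL_{R_{b-1}\cup S}\subseteq\sum_St_SL_{R_{b-1}\cup S}.$$

*Proof.* Let $t$ be the chain representation of $p=\sum_S\lambda_Sv_S\in K_{B_b}$ from Lemma 1. Fix $\ell\in\mathbb R^F$. Let $G$ be the function on $K_{B_b}$ that is affine on every simplex $\Delta_\sigma$ and satisfies $G(v_S)=\mu(R_{b-1}\cup S)$. By Lemma 1 it is well defined and continuous.

We claim that $G$ is concave. A generic segment passes between simplices only through the relative interiors of their facets, so it suffices to check concavity across interior facets. The facet of $\Delta_\sigma$ opposite $v_\emptyset$ lies on the boundary of $K_{B_b}$, since the inequality for the first alternative of $\sigma$ is tight there. So does the facet opposite $v_{B_b}$, where the coordinate of the last alternative vanishes.

Every other facet is shared by two rankings that differ by swapping adjacent alternatives $c<c'$. If $S$ is the set ranked above both, the facet contains $v_S$ and $v_{Scc'}$, and the two opposite vertices are $v_{Sc}$ and $v_{Sc'}$. A coordinatewise check gives the affine relation

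$$v_{Scc'}+\phi\,v_S=\phi\,v_{Sc}+v_{Sc'}.$$

Extend $G$ affinely from the simplex containing $v_{Sc}$. The value of this extension at $v_{Sc'}$ is $G(v_{Scc'})+\phi G(v_S)-\phi G(v_{Sc})$, which is at least $G(v_{Sc'})$ by Lemma 5. This is concavity across the facet.

Consequently,

$$\sum_S\lambda_SG(v_S)\leqslant G(p)=\sum_St_SG(v_S).$$

The two sides are the maxima of $\langle\ell,\cdot\rangle$ over the two Minkowski sums. Since $\ell$ was arbitrary, the inclusion follows. □

Call $W$ a *top set* of $\succ$ if $R_{b-1}\subseteq W\subseteq R_b$ for some $b$. Define

$$p_W=(v_{W\cap B_1},\dots,v_{W\cap B_g})\in\mathbb R^{B_1}\times\dots\times\mathbb R^{B_g}=\mathbb R^R$$

and

$$P_\succ=\operatorname{conv}\{(p_W,\ w_W\circ v_U):W\text{ is a top set of }\succ,\ U\subseteq F\}.$$

**Theorem 7.** *Let $\succ$ be a partial weak order, and let $d$ count the pairs $c<c'$ for which $c'$ is in an earlier class than $c$. Then*

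$$\Pr_{\mathcal D_\phi}(\succ)=\frac{\phi^d\,m!}{Z_m}\operatorname{vol}(P_\succ).$$

*Proof.* For each ranking $\tau$ of $R$ that extends $\succ$, form the polytope $P_\tau\subseteq P_\succ$ of Theorem 4, using $p_s=p_{W_s}$. In the order $\tau$, the matrix $(p_1,\dots,p_r)$ is triangular. Its diagonal records the inversions within classes, so its determinant has absolute value $\phi^{\mathrm{KT}(\tau)-d}$. Hence

$$m!\operatorname{vol}(P_\tau)=\phi^{-d}Z(\tau).$$

It remains to show that the polytopes $P_\tau$ tile $P_\succ$.

An interior point of $P_\tau$ projects to a convex combination of $p_{W_0},\dots,p_{W_r}$ with all coefficients positive. Its coordinates in $B_b$ are thus a positive combination of the vertices of $\Delta_{\tau|_{B_b}}$. By Lemma 1, they determine $\tau|_{B_b}$. So the interiors are disjoint.

Every point of $P_\succ$ is a convex combination of points $(p_W,u_W)$ with $u_W\in L_W$. Assign each $W$ to one index $b$ with $R_{b-1}\subseteq W\subseteq R_b$. In this range, $p_W$ is an affine function of $v_{W\cap B_b}$. After normalization, Lemma 6 therefore lets us rewrite the terms assigned to $b$ using a chain of sets between $R_{b-1}$ and $R_b$. The union of these chains over all $b$ is a chain, and it is contained in the top sets of some $\tau$ extending $\succ$. Hence the point lies in $P_\tau$. □

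The identity also gives information about the shape of the conditional distribution. The following argument is the one that Stanley (1981) used for uniformly random linear extensions.

**Corollary 8.** *Suppose $\{c\}$ is a class of $\succ$. Let $\pi_j$ be the probability under $\mathcal D_\phi$, conditioned on $\succ$, that $c$ is in position $j$. Then $\pi_j^2\geqslant\pi_{j-1}\pi_{j+1}$ for $1<j<m$.*

*Proof.* Coordinate $c$ is $0$ or $1$ at every vertex of $P_\succ$. So the slice where it equals $1-\lambda$ has the form $\lambda Q_0+(1-\lambda)Q_1$, for polytopes $Q_0,Q_1\subseteq\mathbb R^{m-1}$.

Take a uniform point of $P_\succ$. By our volume calculations, the pair $(\tau,f)$ indexing its cell has the conditioned Mallows distribution. Given this pair, the barycentric coordinates $t$ have density proportional to $\prod_st_s^{n_s}$. The variable $\lambda$ is the sum of $t_s$ over the slots above $c$. It thus has distribution $\mathrm{Beta}(j,m+1-j)$, where $j$ is the position of $c$. Therefore

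$$\operatorname{vol}\big(\lambda Q_0+(1-\lambda)Q_1\big)\ \propto\ \sum_j\pi_j\binom{m-1}{j-1}\lambda^{j-1}(1-\lambda)^{m-j}.$$

So the $\pi_j$ are proportional to the mixed volumes of $Q_0$ and $Q_1$. These form a log-concave sequence by the Aleksandrov–Fenchel inequality. □

## 5 Inference and Elicitation

The next fact combines the volume algorithm of Dyer, Frieze, and Kannan (1991) with the equivalence of optimization and separation (Grötschel, Lovász, and Schrijver 1988).

**Fact 9.** *Let $P\subseteq\mathbb R^m$ be a full-dimensional polytope whose vertices are rational and have encoding length at most $N$. Given an oracle that maximizes rational linear functions over $P$, one can estimate $\operatorname{vol}(P)$ within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time polynomial in $m$, $N$, $1/\varepsilon$, and $\log(1/\delta)$.*

**Theorem 10.** *Given a partial weak order $\succ$, a rational $\phi\in(0,1]$, and $\varepsilon,\delta\in(0,1)$, a randomized algorithm can*

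1. *estimate $\Pr_{\mathcal D_\phi}(\succ)$ within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, and*
2. *output an extension of $\succ$ whose distribution is within total variation distance $\varepsilon$ of $\mathcal D_\phi$ conditioned on $\succ$,*

*in time polynomial in $m$, the encoding length of $\phi$, $1/\varepsilon$, and $\log(1/\delta)$.*

*Proof.* For the first part we may assume $\phi<1$. The polytope $P_\succ$ has positive volume, and every coordinate of a vertex is either zero or $\phi^i$ with $0\leqslant i\leqslant m$. By Theorem 7 and Fact 9, it suffices to maximize a linear function over the points $(p_W,w_W\circ v_U)$.

Try every class index $b$ with $R_{b-1}\subseteq W\subseteq R_b$, and every size $j=|W|$. Scan the alternatives $z=m,m-1,\dots,1$, deciding membership in $W$ for $z\in B_b$ and membership in $U$ for $z\in F$. Keep the two counts

$$i=|\{c\in W:c>z\}|,\qquad i'=|\{y\in U:y>z\}|.$$

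If $z\in U$, its coordinate is $\phi$ to the power $i'+i+|\{c\in R:c<z\}|-(j-i)$. If $z\in W$, its coordinate is determined by $z$, $b$, and $i$, because $W\setminus B_b$ is fixed. Otherwise its coordinate is zero. We require that $j$ elements of $W$ have been selected at the end. This is a longest-path problem in an acyclic graph with $O(m^3)$ vertices.

For sampling, we use the reduction from generation to counting of Jerrum, Valiant, and Vazirani (1986). If some class $B$ has several elements, branch on its best element $c$, replacing $B$ by $\{c\}\succ B\setminus\{c\}$. If there are no ties, branch on the insertion position of an unranked alternative. In both cases, there are at most $m$ children, they are partial weak orders, and they partition the extensions of their parent. A complete ranking is reached within $m$ steps.

Choosing children in proportion to their probabilities would give an exact sample. Use estimates with relative error $\varepsilon/(8m)$ and total failure probability $\varepsilon/2$ instead. When the estimates are accurate, the distribution of each choice changes by at most $\varepsilon/(2m)$ in total variation. □

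We now turn to elicitation. Let $\mathcal D=\sum_{i=1}^k\alpha_i\mathcal D_i$ be a mixture of Mallows models with arbitrary reference rankings, rational weights, and rational dispersions in $(0,1]$. Apply Theorem 10 to each component, after renaming the alternatives, and take the weighted sum. This estimates $\Pr_{\mathcal D}(\tau)$ with the same relative error.

Algorithm 1 uses these estimates in the insertion sort of Moran and Yehudayoff (2016). Its search step goes back to Gilbert and Moore (1959).

**Fact 11.** *Given a positive rational probability vector $\mathbf q$ on the insertion positions of a sorted list, a polynomial-time search finds the correct position $j$ using at most $\log(1/q_j)+2$ comparisons.*

> **Algorithm 1** Insertion Sort for Mallows Mixtures
>
> $\tau\leftarrow(1)$
> **for** $i=2,\dots,m$ **do**
> &emsp;Let $\tau_1,\dots,\tau_i$ be the results of inserting alternative $i$ into $\tau$
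> &emsp;Compute positive estimates of $\Pr_{\mathcal D}(\tau_1),\dots,\Pr_{\mathcal D}(\tau_i)$
> &emsp;Normalize the estimates to a probability vector $\mathbf q$
> &emsp;Find the correct position $j$ by Fact 11, never repeating a query
> &emsp;$\tau\leftarrow\tau_j$
> **return** $\tau$

**Theorem 12.** *For $\varepsilon\in(0,1)$, Algorithm 1 can be run in time polynomial in $1/\varepsilon$ and the description length of $\mathcal D$. It always returns the user's ranking $\sigma$, and for every $\sigma$ its expected number of queries is at most*

$$\log\frac1{\mathcal D(\sigma)}+2(m-1)+\varepsilon.$$

*In particular, if $\sigma$ is drawn from $\mathcal D$, it uses at most $H(\mathcal D)+2(m-1)+\varepsilon$ queries in expectation.*

*Proof.* Use relative error $\xi=\varepsilon/(8m)$ and total failure probability $\varepsilon/m^2$. If the estimates are accurate, the step from $\tau$ to $\tau_j$ costs at most

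$$\log\frac{\Pr_{\mathcal D}(\tau)}{\Pr_{\mathcal D}(\tau_j)}+\log\frac{1+\xi}{1-\xi}+2$$

queries. The first terms telescope to $\log(1/\mathcal D(\sigma))$. Each second term is at most $4\xi$, so they sum to at most $\varepsilon/2$. If an estimate fails, the output is still correct and at most $\binom m2$ queries are asked. This adds at most $\varepsilon/2$ to the expectation. □

## 6 Hardness of Exact Inference

Fix a rational $\phi\in(0,1)$, and suppose we have an oracle for the exact probability of a partial linear order. We will use it to count perfect matchings in bipartite graphs, which is #P-hard (Valiant 1979).

In this section, number the unranked alternatives $1,\dots,n$ in reference order. For any rational matrix $w$ with rows $w_0,\dots,w_r$ and $n$ columns, define $\omega(f)$ as in Section 3, and put

$$S(w)=\sum_f\omega(f)\prod_sZ_{n_s},\qquad Y(w)=\sum_f\omega(f)\prod_s\frac{Z_{n_s}}{n_s!}.$$

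By (3), the oracle evaluates $S$ on the slot weights of any partial linear order. Two rounds of interpolation will let us evaluate $Y$ on matrices that are not of this form.

Call an integer matrix $e$ *admissible* if its entries are even and each difference $e_{s+1}(x)-e_s(x)$ is nonincreasing in $x$. Write $\phi^e$ for the entrywise power.

**Lemma 13.** *For admissible $e$, the oracle lets us compute $Y(\phi^e)$ in time polynomial in $n$, $r$, and $\max_{s,x}|e_s(x)|$.*

*Proof.* For $0\leqslant i\leqslant n$, let $\chi_i$ be the vector whose first $i$ entries are $1$ and whose other entries are $-1$. Consider a ranked alternative that follows exactly $i$ unranked alternatives in the reference ranking. By (2), passing it adds $\chi_i$ to the exponent vector of the slot weights.

Thus every walk with steps among the $\chi_i$ is realized by a partial linear order, with one ranked alternative per step, up to a known translation of the whole walk. A translation scales each column of the weight matrix, and so changes $S$ by a known nonzero factor. We can therefore evaluate $S$ on every such walk.

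The vector $\chi_i+\chi_n$ is twice the indicator of $\{1,\dots,i\}$, and $\chi_n=-\chi_0$ is the all-ones vector. So every nonincreasing vector with even entries is a nonnegative integer combination of the $\chi_i$. Hence a walk of polynomial length visits $e_0,\dots,e_r$ in order.

At the visit to each $e_s$, insert $L$ repetitions of the two steps $\chi_n,\chi_0$. This creates a segment of $2L$ new slots, half with weights $\phi^{e_s}$ and half with weights $\phi\cdot\phi^{e_s}$. Suppose a given set $G$ of $j$ alternatives is placed in this segment. Summing over their order and over the occupancy numbers of its slots gives the factor

$$Z_j\prod_{x\in G}\phi^{e_s(x)}\cdot[z^j]\,(1-z)^{-L}(1-\phi z)^{-L}.$$

Inversions with unranked alternatives outside the segment are unaffected by these choices. The coefficient of $z^j$ is a polynomial in $L$ of degree $j$, with leading coefficient $(1+\phi)^j/j!$.

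It follows that $S$ is a polynomial in $L$ of degree at most $n$. Only placements that put all $n$ alternatives in new segments contribute to the coefficient of $L^n$. That coefficient is $(1+\phi)^nY(\phi^e)$, and we recover it by interpolation from $L=1,\dots,n+1$. □

**Lemma 14.** *The oracle lets us compute $Y(a)$ in polynomial time for every matrix $a$ with entries in $\{-1,0,1\}$.*

*Proof.* Consider the matrix

$$w_s(x)=y^{s(n-x)}\cdot\begin{cases}1&\text{if }a_s(x)=1,\\z&\text{if }a_s(x)=0,\\z'&\text{if }a_s(x)=-1.\end{cases}$$

Then $Y(w)$ is a polynomial of degree at most $rn^2$ in $y$, and at most $n$ in each of $z,z'$. Substitute $(y,z,z')=(\phi^{2i},\phi^{2j},\phi^{2j'})$, where $2n\leqslant i\leqslant2n+rn^2$ and $0\leqslant j,j'\leqslant n$. The resulting exponent matrix $e$ has even entries and satisfies

$$\big(e_{s+1}(x)-e_s(x)\big)-\big(e_{s+1}(x+1)-e_s(x+1)\big)\geqslant2i-4n\geqslant0.$$

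So Lemma 13 evaluates the polynomial on a grid large enough to determine it. Interpolate, and substitute $(y,z,z')=(1,0,-1)$. □

The last step uses commutators to multiply variables, a device familiar from the work of Ben-Or and Cleve (1992).

**Theorem 15.** *For every fixed rational $\phi\in(0,1)$, computing the probability that $\mathcal D_\phi$ assigns to a partial linear order is #P-hard under polynomial-time Turing reductions.*

*Proof.* Consider the algebra generated by $X_1,\dots,X_n$, subject to $X_x^2=0$ and $X_yX_x=\phi X_xX_y$ for $x<y$. The increasing squarefree monomials form a basis. Suppose that each row $s$ of a matrix $a$ has a single nonzero entry $\kappa_s\in\{-1,1\}$, in column $x_s$. Then only injective assignments contribute to $Y(a)$, and $Y(a)$ is the coefficient of $X_1\cdots X_n$ in

$$(1+\kappa_0X_{x_0})(1+\kappa_1X_{x_1})\cdots(1+\kappa_rX_{x_r}).\tag{5}$$

By Lemma 14, we can compute this coefficient for every product of the form (5). Such products are closed under inversion, since $(1+X_x)^{-1}=1-X_x$.

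Let $\alpha,\beta$ be scalar multiples of nonconstant monomials. Any product in which $\alpha$ or $\beta$ occurs twice is zero, so

$$(1+\alpha)(1+\beta)(1+\alpha)^{-1}(1+\beta)^{-1}=1+\alpha\beta-\beta\alpha.$$

For $x<y<z$, one application expresses $1+(1-\phi)X_xX_y$ in the form (5). A second application expresses

$$1+\gamma X_xX_yX_z,\qquad\gamma=(1-\phi)(1-\phi^2)\neq0,$$

using ten factors.

Given a bipartite graph with $N$ vertices on each side, let $n=3N$. For every edge $(i,j)$, take the factor

$$1+\gamma X_iX_{N+j}X_{3N+1-j},$$

and multiply these factors in nondecreasing order of $i$. The terms that use every variable exactly once correspond to the perfect matchings $\pi$.

In the word belonging to $\pi$, the first $N$ variables have no inversions among themselves. The second $N$ have $\mathrm{KT}(\pi)$, and the last $N$ have $\binom N2-\mathrm{KT}(\pi)$. There are $3\binom N2$ inversions between the groups. The total is $4\binom N2$ for every $\pi$. Hence the coefficient of $X_1\cdots X_n$ is $\gamma^N\phi^{2N(N-1)}$ times the number of perfect matchings. □

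Finally, Theorem 10 cannot extend to arbitrary partial orders unless $\mathrm{NP}=\mathrm{RP}$. Brandenburg, Gleißner, and Hofmeier (2013) show that it is NP-hard to compute the minimum Kendall-tau distance $d^*$ between a given ranking and an extension of a given partial order. The total weight of the extensions lies between $\phi^{d^*}$ and $m!\,\phi^{d^*}$. For $\phi=1/(5\,m!)$, an estimate within a factor of two therefore determines $d^*$.

## 7 Discussion

Conditioning a Mallows model on rankings or ratings of a subset is hard to do exactly, but it can be done to any desired accuracy in polynomial time. The guarantee includes observations that are extremely unlikely under the model. This matters for mixtures, since a ranking that is typical of one component is usually atypical of the others.

Our running times are inherited from general volume algorithms and are polynomials of high degree. We have not implemented them. It would be useful to find a combinatorial sampler with the same guarantee. One candidate repeatedly removes an unranked alternative and reinserts it according to its conditional distribution.

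Other open questions are whether the convex representation extends to models with a separate dispersion for each alternative, and whether one can handle mixtures with exponentially many components that are described implicitly, such as noisy single-peaked preferences.
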